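# One-sided inequalities for the exact mean integrated squared error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marron and Wand (1992) conjectured that, in kernel density estimation, the window width minimizing the asymptotic mean integrated squared error (AMISE) is always smaller than the one minimizing the exact MISE. They also speculated that the AMISE always exceeds the MISE. We prove the first statement for all symmetric nonnegative square integrable kernels of finite variance and for Gaussian-based kernels of every order. We prove the second for all symmetric kernels of order $p$ with $p-2$ sign changes. These results hold for every sample size and every density with finite AMISE, and both statements can fail with two more sign changes. We also show that whenever the AMISE favors a higher order Gaussian-based kernel over the Gaussian kernel, the exact MISE does too. This gives, for every sufficiently smooth density, an explicit sample size beyond which the higher order kernel is better. For the Gaussian kernel in dimension $d\ge2$ and samples of size at least 32, the window width inequality extends to determinants of bandwidth matrices.

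*AMS subject classifications.* 62G07, 26D10.

*Key words and phrases.* Finite sample inequality, higher order kernel, kernel estimator, Nash inequality, window width.

## 1. Introduction

Most of what is known about kernel density estimators comes from asymptotic approximation. Window widths are derived from the AMISE and kernels are ranked by it, although the quantity of interest is the MISE at the sample size in hand.

Marron and Wand (1992) measured the gap by computing the MISE exactly for fifteen normal mixtures. The gap could be enormous, even with hundreds of thousands of observations. It also always had the same sign, in three respects.

1. The AMISE exceeded the MISE. They proved this for nonnegative kernels and speculated that it holds in general.
2. The asymptotically optimal window width was too small. They conjectured that $h_{\rm AMISE}<h_{\rm MISE}$ is a theorem.
3. The AMISE overstated the sample size at which a fourth order kernel overtakes the Gaussian kernel (their Table 2).

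Exact calculation treats one density at a time, so it cannot show whether these patterns are general. We prove that all three hold, for every density with finite AMISE, for the kernels that Marron and Wand studied. The first two hold for much larger classes of kernels. Thus the asymptotic formulae give guaranteed bounds even where they are useless as approximations.

Earlier work on the second pattern is asymptotic or numerical. The expansion of Hall, Sheather, Jones and Marron (1991) gives it for a fixed smooth density once $n$ is large enough. Byholt and Hjort (1996) tabulate it for the normal density with the normal and Epanechnikov kernels. Chacón, Montanero, Nogales and Pérez (2007) study the existence and limit of $h_{\rm MISE}$. Hjort and Ushakov (1999) use characteristic functions to obtain finite sample upper bounds on the MISE, and Hansen (2005) extends the exact comparison of kernel orders to further kernels. We know of no earlier proof of the second or third pattern for all densities.

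Section 2 gives the Fourier form of the MISE. The three patterns are treated in Sections 3, 4 and 5. Section 4 contains the main result, together with a criterion for when the asymptotics are accurate and a multivariate extension. All proofs are in Section 6.

## 2. Exact MISE in the frequency domain

Let $X_1,\dots,X_n$ be independent with density $f$, and consider the estimator $(nh)^{-1}\sum_i K\{(x-X_i)/h\}$. Write $R(g)=\int g^2$, $R_j=R(f^{(j)})$ and $\mu_j=\int x^jK$.

Throughout, $K$ is symmetric and square integrable, with $\int K=1$ and $\int(1+|x|^p)|K|<\infty$. It has order $p=2r$, meaning that $\mu_1=\dots=\mu_{p-1}=0\ne\mu_p$. The density lies in the Sobolev space $H^p$, which is the condition for the AMISE to be finite.

Let $\psi$ be the Fourier transform of $K$, and put $b=1-\psi$ and $a(u)=ub'(u)$. With $\chi$ the characteristic function of $f$, define the measure $d\nu=|\chi(t)|^2dt/2\pi$. Then $d\nu\le dt/2\pi$ and $\int t^{2j}d\nu=R_j$. Parseval's identity gives the formula of Watson and Leadbetter (1963),

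$$
{\rm MISE}(h)=\frac{R(K)}{nh}+\int b(ht)^2d\nu-\frac1n\int\psi(ht)^2d\nu. \tag{2.1}
$$

Call the first two terms ${\rm AIV}(h)$ and ${\rm ISB}(h)$. Then

$$
{\rm AMISE}={\rm AIV}+{\rm AISB},\qquad {\rm AISB}(h)=h^{2p}(\mu_p/p!)^2R_p .
$$

The inequality $h\le h_{\rm AMISE}$ is equivalent to $2p\,{\rm AISB}(h)\le{\rm AIV}(h)$. Rescaling the data reduces any given window width to $h=1$, where differentiation of (2.1) yields

$$
n\,{\rm MISE}'(1)=J-R(K),\qquad J=\int 2a\{(n-1)b+1\}\,d\nu. \tag{2.2}
$$

The Gaussian-based kernels of Wand and Schucany (1990) are $G_{2r}=\sum_{j<r}(-1)^j\phi^{(2j)}/(2^jj!)$, where $\phi$ is the standard normal density. Let $\Gamma_r,\Gamma_r'$ be independent gamma variables with shape $r$ and unit scale. With $s=u^2/2$ and $z=s^r/r!$, the kernel $G_{2r}$ has

$$
\psi=P(\Gamma_r>s),\qquad a=2rze^{-s},\qquad b=z\rho_r(s),\qquad \rho_r(s)=r\int_0^1t^{r-1}e^{-st}dt. \tag{2.3}
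$$

It follows that ${\rm AISB}(1)=\int z^2d\nu$ and

$$
C_r:=R(G_{2r})=\pi^{-1}E\{2\min(\Gamma_r,\Gamma_r')\}^{1/2}. \tag{2.4}
$$

## 3. The sign of the error in the AMISE

A kernel of order $p$ must change sign at least $p-2$ times. This minimum is attained by any kernel of order $p$ that is a nonnegative weight times a polynomial of degree $p-2$. Examples are the nonnegative kernels, the Gaussian-based kernels, and the minimum variance and optimal density kernels of Gasser, Müller and Mammitzsch (1985).

**THEOREM 3.1.** (i) *If $K$ has order $p$ and exactly $p-2$ sign changes, then ${\rm MISE}(h)<{\rm AMISE}(h)$ for all $f\in H^p$, $n\ge1$ and $h>0$.*

(ii) *For every even $p\ge2$, every $f\in H^p$ and every $n\ge1$, there is a kernel of order $p$ with at most $p$ sign changes for which*

$$
{\rm MISE}(h_{\rm AMISE})>{\rm AMISE}(h_{\rm AMISE})\quad\text{and}\quad h_{\rm MISE}<h_{\rm AMISE}.
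$$

Part (ii) shows that neither conjecture can hold without some restriction on the kernel.

## 4. Location of the optimal window width

The MISE can have several local minima, as Marron and Wand found for their claw density. The next two theorems apply to all of them.

**THEOREM 4.1.** *Let $K$ be any symmetric, square integrable probability density with finite variance. For every density $f\in H^2$ and every $n\ge1$,*

$$
{\rm MISE}'(h)<0\qquad\text{for }0<h\le h_{\rm AMISE}.
$$

*In particular, every local minimizer of the MISE exceeds $h_{\rm AMISE}$.*

**THEOREM 4.2.** *The same conclusion holds for $K=G_{2r}$, for every $r\ge2$, $f\in H^{2r}$ and $n\ge1$.*

The difficulty is that bias and variance act in opposite directions. The AMISE exaggerates the growth of the bias, which makes $h_{\rm AMISE}$ too small. It also omits the last term of (2.1), which tends to make $h_{\rm AMISE}$ too large.

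For second order kernels, the bound $|\chi|\le1$ does not decide between these effects. Take $K=\phi$ and $n=1$, and formally let $\chi$ be the indicator of $[-T,T]$ with $T^5=5\pi C_1$. Then $h_{\rm AMISE}=1$, but $J\approx0.31>C_1\approx0.28$, so the conclusion is false. Our proof uses $f\ge0$ in a stronger way, through the inequality

$$
125\,R(f')^5\le R(f'')^3. \tag{4.1}
$$

This holds for all densities in $H^2$. The constant is close to optimal, since the triweight density rules out 132.

For the Gaussian kernel, one further functional gives bounds in the opposite direction. It therefore provides a sufficient condition for the asymptotics to have taken effect.

**THEOREM 4.3.** *Let $K=\phi$, $f\in H^3$ and $A=\min_h{\rm AMISE}(h)$. If $\sigma=h_{\rm AMISE}^2R_3/(2R_2)\le1/3$, then every global minimizer $h_{\rm MISE}$ satisfies*

$$
1<\frac{h_{\rm MISE}}{h_{\rm AMISE}}\le e^{2\sigma/5},\qquad e^{-4\sigma/15}A-\frac{R_0}{n}\le{\rm MISE}(h_{\rm MISE})<A .
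$$

For the normal density the condition holds when $n\ge37$. At $n=100$ the bound on the ratio of window widths is 1.093, and the value tabulated by Byholt and Hjort (1996) gives 1.056.

In $d$ dimensions, let the kernel be the $N(0,H)$ density, with $H$ any positive definite matrix. The volume of the window then takes the place of its width.

**THEOREM 4.4.** *Let $d\ge2$ and $n\ge32$, and let $f\in H^2(\mathbb R^d)$ be a density. If $H_{\rm AMISE}$ minimizes the AMISE and $H$ is any stationary point of the MISE, then $\det H_{\rm AMISE}<\det H$.*

We have not proved Theorem 4.2 for other higher order kernels with $p-2$ sign changes. We do not know whether Theorem 4.4 needs its restriction on $n$.

## 5. When higher order kernels pay

Let $M_p(n)$ and $A_p(n)$ be the infima over $h$ of the MISE and the AMISE for the kernel $G_p$. Formula (2.1) defines these for all real $n>0$, and both are nonincreasing in $n$.

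**THEOREM 5.1.** *Let $r\ge2$, $f\in H^{2r}$, $n\ge1$ and $0<n'\le n$. If $A_{2r}(n')\le A_2(n)$, then $M_{2r}(n')<M_2(n)$.*

This does not follow from Theorem 3.1, because the AMISE overstates the error of both kernels. The point is that it overstates the error of the higher order kernel by more.

Following Marron and Wand, define the relative efficiency

$$
{\rm RE}_{2,2r}(n)=n^{-1}\inf\{n':M_{2r}(n')\le M_2(n)\}.
$$

Let $N_r$ be the solution of $A_{2r}(N_r)=A_2(N_r)$. Solving $A_{2r}(n')=A_2(n)$ for $n'$ gives the following.

**COROLLARY 5.1.** *For $r\ge2$, $f\in H^{2r}$ and every $n\ge N_r$,*

$$
M_{2r}(n)<M_2(n)\quad\text{and}\quad{\rm RE}_{2,2r}(n)\le(N_r/n)^{(r-1)/(5r)} .
$$

For the fourth order kernel,

$$
N_2=\Big(\frac9{10}\Big)^{45/4}\Big(\frac{27}{16}\Big)^{10}\frac{C_1}{8^{5/4}}\,\frac{R_4^{5/4}}{R_2^{9/4}}\approx1.20\,\frac{R_4^{5/4}}{R_2^{9/4}} .
$$

So this kernel is better than the Gaussian kernel at every $n\ge N_2$, and it saves at least a quarter of the sample at every $n\ge18N_2$.

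The exact curves $M_2$ and $M_4$ may cross several times, but they never cross beyond $N_2$. The AMISE thresholds in Table 2 of Marron and Wand are therefore upper bounds for the exact thresholds, for all densities in $H^4$. As that table shows, the bounds can be conservative.

## 6. Proofs

**PROOF OF THEOREM 3.1.** (i) Let $K$ change sign at $\pm x_1,\dots,\pm x_{r-1}$, and put $\Pi(x)=x^2\prod_j(x^2-x_j^2)$. Then $\Pi K$ has constant sign and integral $\mu_p$.

We use the classical remainder argument for Gaussian quadrature. Let $P$ be the Hermite interpolant of $\cos ux$, of degree less than $p$, at the zeros of $\Pi$. Then $|\cos ux-P(x)|\le|u|^p|\Pi(x)|/p!$ and $\int PK=P(0)=1$. Hence $|b(u)|\le|\mu_p||u|^p/p!$, and so ${\rm ISB}\le{\rm AISB}$. The last term of (2.1) is strictly negative.

(ii) Take $K=\theta G_p+(1-\theta)G_{p+2}$ with $0<\theta<1$. This kernel has order $p$ and equals $\phi$ times a polynomial of degree $p$. As $\theta\to0$ we have $\mu_p\to0$, so $h_{\rm AMISE}\to\infty$ and ${\rm AMISE}(h_{\rm AMISE})\to0$.

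By (2.1),

$$
{\rm MISE}(h)-R_0=\frac{R(K)}{nh}+\int\{(1-n^{-1})\psi^2-2\psi\}(ht)\,d\nu,
$$

which is $O(1/h)$ uniformly in $\theta$. Thus ${\rm MISE}(h_{\rm AMISE})\to R_0>0$.

For $\theta=0$, $h$ times the displayed expression tends to $\int(\psi^2-2\psi)/2\pi<0$ as $h\to\infty$. So there are $h_0$ and $\varepsilon>0$ with ${\rm MISE}(h_0)<R_0-\varepsilon$ for all small $\theta$. The global minimizers therefore exist and stay bounded as $\theta\to0$. □

Theorem 4.1 needs one lemma about the density and one about the kernel.

**LEMMA 6.1.** *For a density $f\in H^2$,*

$$
R_1^2\le\tfrac9{25}R_0R_2,\qquad R_0^3\le\tfrac{27}{16\pi^2}R_1,\qquad 125R_1^5\le R_2^3 .
$$

**PROOF.** The second inequality is the sharp Nash inequality on the line [Carlen and Loss (1993)].

For the first we use an integration by parts familiar from Bernis (1996). Put $q=(f')^2/(f+\varepsilon)$. The function $(f')^3/(f+\varepsilon)$ vanishes at infinity and has derivative $3qf''-q^2$. Hence $\int q^2=3\int qf''$, and expanding the square gives

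$$
\int(\tfrac23q-f'')^2=R_2 .
$$

As $\varepsilon\to0$, $\int f(\tfrac23q-f'')\to\tfrac53R_1$, because $f'=0$ wherever $f=0$. The Cauchy–Schwarz inequality gives the first claim.

The third follows from the first two, since $(9/25)^3\,27/(16\pi^2)<1/125$. □

Put $c_0=3/(5\sqrt5)$ and ${\rm sinc}\,x=\sin x/x$.

**LEMMA 6.2.** *Let $k\ge0$ be symmetric, with $\int k=\eta\le1$, $\int x^2k=1$ and $\int k^2=c_0$. Define*

$$
\alpha(u)=\int x^2\,{\rm sinc}(ux)\,k(x)\,dx,\qquad \beta(u)=u^{-2}\int_0^u2t\,\alpha(t)\,dt,
$$

*and put $\gamma=0.29\eta$ and $\delta(u)=(1+\tfrac32\gamma u^2)^{-1}$. Then, for all $u\neq0$,*

$$
\alpha\le1-\gamma u^2\delta\quad\text{and}\quad\alpha\beta\le\delta .
$$

**PROOF.** Note that $\beta=2u^{-2}\int(1-\cos ux)k\ge0$. For any function $\xi$, the Cauchy–Schwarz inequality gives

$$
\int\xi_+k\le\Big(c_0\int\xi_+^2\Big)^{1/2}. \tag{6.1}
$$

We apply this to three functions.

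| | $\xi$ | $\int\xi_+^2$ | bound in (6.1) |
|---|---|---|---|
| $\xi_1$ | $2\lvert x\rvert-x^2$ | $32/15$ | $<0.76$ |
| $\xi_2$ | $x^2(3-x^2)$ | $(16/315)\,3^{9/2}$ | $<1.383$ |
| $\xi_3$ | $(7/2-x^2)(x^2+1/2)$ | $(64/45)(7/2)^{5/2}$ | $<3$ |

The first gives $\int|x|k<0.88$. Next, $x^2\min(x^2,7/2)$ is at least $3x^2-(\xi_2)_+$ and at least $7/4+3x^2-(\xi_3)_+$. Therefore

$$
\kappa:=\int x^2\min(x^2,7/2)\,k\ge\max(1.617,\,1.75\eta).
$$

Write $y=u^2$ and $g=\gamma y$.

*Case $y\le2$.* The polynomial $P(v)=1-v/6+v^2/120$ decreases on $[0,7]$ and satisfies ${\rm sinc}\,x\le P(x^2)$. Also ${\rm sinc}\,x<0.2<P(7)$ when $x^2\ge7$. Hence, for $0\le v\le7$ and all $x$,

$$
{\rm sinc}\,x\le P\{\min(x^2,v)\}\le1-\tfrac16(1-v/20)\min(x^2,v).
$$

Taking $v=7y/2$ yields $\alpha\le1-(\kappa y/6)(1-7y/40)$.

The concave function $(1-7y/40)(1+\kappa y/6)$ equals 1 at $y=0$. At $y=2$ it is at least $0.65\times1.539>1$. It follows that

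$$
\alpha\le(1+\kappa y/6)^{-1}\le(1+g)^{-1}\le1-g\delta .
$$

Since $\beta$ is the average of $\alpha$ with respect to $y$, convexity gives $\beta\le\{1+(1+g)^{-1}\}/2$. Thus

$$
\alpha\beta\le\frac{2+g}{2(1+g)^2}\le\frac2{2+3g}=\delta .
$$

*Case $y\ge2$.* Put $w=0.88/|u|<0.6223$. From $\alpha(t)\le\min(1,0.88/|t|)$ we obtain $\alpha\le w$ and $\beta\le2w-w^2$. Also $\delta\ge w^2/(w^2+0.337)$.

On $[0,0.6223]$ the function $(2-w)(w^2+0.337)$ first decreases and then increases, and it is below $0.998$ at both ends. Hence $\delta\ge w^2(2-w)\ge\alpha\beta$. Finally,

$$
1-g\delta=\frac{1+2\delta}3\ge w+\frac{(1-w)(1-2w+2w^2)}3\ge\alpha. \qquad□
$$

**PROOF OF THEOREM 4.1.** Rescaling $K$ only reparametrizes the window width. In the spirit of the canonical kernels of Marron and Nolan (1988), choose the scale so that $R(K)=c_0\mu_2^2$. The inequality $R(K)\mu_2^{1/2}\ge c_0$ of Epanechnikov (1969) then gives $\mu_2\ge1$. So $k=K/\mu_2$ satisfies Lemma 6.2 with $\eta=1/\mu_2$, and

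$$
a=\mu_2u^2\alpha,\qquad b=\mu_2u^2\beta/2 .
$$

Rescale the data so that the window width in question is $h=1$. The hypothesis $h\le h_{\rm AMISE}$ becomes $R_2\le L:=c_0/n$. Since $125c_0^2=9$, Lemma 6.1 gives

$$
R_1\le\omega L,\qquad\omega=(n/3)^{2/5}.
$$

By (2.2), we must show that

$$
I:=\int\{(n-1)u^4\alpha\beta+2\eta u^2\alpha\}\,d\nu<c_0=nL .
$$

*Suppose that $n\ge2$.* Lemma 6.2 gives

$$
I\le(n-1-2\eta\gamma)\int u^4\delta\,d\nu+2\eta R_1,
$$

and the coefficient $n-1-2\eta\gamma$ is positive. Apply Jensen's inequality to the concave function $y/(1+\tfrac32\gamma y)$ under the probability measure $u^2d\nu/R_1$. This gives

$$
\int u^4\delta\,d\nu\le\frac{R_1R_2}{R_1+\frac32\gamma R_2}\le\frac{L\omega}{\omega+\frac32\gamma}.
$$

It therefore suffices to show that

$$
(n-1-2\eta\gamma)\frac{\omega}{\omega+\frac32\gamma}+2\eta\omega<n .
$$

Clearing the denominator and dividing by $\eta$, this becomes

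$$
2\omega^2-(\eta^{-1}-\gamma)\omega<0.435\,n=1.305\,\omega^{5/2}.
$$

Now $\eta^{-1}-\gamma\ge0.71$. With $x=\omega^{-1/2}$, the inequality follows from

$$
\max_{x>0}(2x-0.71x^3)=\tfrac43(2/2.13)^{1/2}<1.293 .
$$

*Suppose that $n=1$.* Then $I=2\eta\int Fk$, where $F(x)=x\int u\sin(ux)\,d\nu$. Clearly $F(x)\le R_1x^2$. Moreover, since $f\ge0$,

$$
\int\sin^2(ux)\,d\nu=\tfrac12\Big\{R_0-\int f(t)f(t+2x)\,dt\Big\}\le\tfrac12R_0 .
$$

By the Cauchy–Schwarz inequality, $F(x)\le|x|(R_0R_1/2)^{1/2}$.

Here $\omega=3^{-2/5}<0.6445$ and $R_1\le\omega c_0$, so Lemma 6.1 gives $R_0\le0.3093$. Consequently

$$
F(x)\le\omega c_0\min(x^2,x_0|x|),\qquad x_0=0.946 .
$$

Apply (6.1) to $\xi=\min(x^2,x_0|x|)-x^2/2$, for which $\int\xi_+^2=11x_0^5/30$. This gives

$$
\int\min(x^2,x_0|x|)\,k\le\tfrac12+(11c_0x_0^5/30)^{1/2}<0.774 .
$$

Hence $I\le2\times0.6445\times0.774\,c_0<c_0$. □

**LEMMA 6.3.** *For $r\ge2$ and $\tau=r/(r^2-1)$,*

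$$
\rho_r(s)\le(1+\tau s)^{-(r-1)}\le(1+2s/3)^{-1}.
$$

**PROOF.** Since $r\tau=1+\tau/r$, we have $r\tau/(1+\tau s)\le1+\tau/(r+\tau s)$. Integration gives

$$
e^{-s}\le(1+\tau s)^{-r}(1+\tau s/r).
$$

Multiply by $s^{r-1}/(r-1)!$ and integrate again to obtain $z\rho_r(s)\le z(1+\tau s)^{-(r-1)}$. The second bound follows from Bernoulli's inequality. □

**PROOF OF THEOREM 4.2.** Take $h=1$, so that the hypothesis is $4rn\int z^2d\nu\le C_r$. Define $U>0$ by

$$
\frac{4rn}{\pi}\int_0^Uz^2du=C_r, \tag{6.2}
$$

and put $S=U^2/2$.

By (2.3), the integrand of $J$ divided by $z^2$ is $4re^{-s}\{(n-1)\rho_r+1/z\}$. This is positive and decreasing in $|u|$. Since $d\nu\le du/2\pi$, the bathtub principle [Lieb and Loss (2001), Theorem 1.14] gives

$$
J\le\frac n\pi\int_0^U2ab\,du+\frac1\pi\int_0^U2a\psi\,du .
$$

By (6.2), the first term equals $C_rQ(S)$, where

$$
Q(S)=E\{e^{-ST}\rho_r(ST)\}
$$

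and $T$ has density proportional to $t^{2r-1/2}$ on $[0,1]$. Integrating by parts and using $\psi^2\le1$, the second term is

$$
\frac1\pi\int_0^U\{\psi^2-\psi(U)^2\}\,du\le\{1-\psi(U)^2\}C_r .
$$

It remains to prove that $Q(S)<P(\Gamma_r>S)^2$.

We first show that $S<S_0:=r-1/2$. Since $E|\Gamma_r-\Gamma_r'|\ge E|\Gamma_1-\Gamma_1'|=1$, (2.4) and Jensen's inequality give $\pi C_r\le(2S_0)^{1/2}$. Then (6.2) implies

$$
(S^r/r!)^2(2S)^{1/2}\le\tfrac98(2S_0)^{1/2}.
$$

On the other hand, $S_0^r/r!\ge\{(r+1)/2\}^r/r!\ge9/8$, as is seen by pairing the factors $j$ and $r+1-j$. So $S<S_0$.

The function $Q$ is a Laplace transform and is therefore log-convex. The gamma survival function is log-concave. Thus $\log\{Q(S)/P(\Gamma_r>S)^2\}$ is convex in $S$ and vanishes at zero, and it suffices to show that it is negative at $S_0$.

Since $S_0\ge3/2$, Lemma 6.3 together with $e^x\ge ex$ and $1+T\ge2T$ gives

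$$
Q(S_0)\le E\frac{e^{-3T/2}}{1+T}\le\frac{ET^{-2}}{3e}=\frac{4r+1}{3e(4r-3)}\le\frac3{5e}<\frac14 .
$$

The median of $\Gamma_r$ exceeds $r-1/3$ [Chen and Rubin (1986)], so $P(\Gamma_r>S_0)^2>1/4$. □

**PROOF OF THEOREM 4.3.** Put $s=h_{\rm AMISE}^2t^2/2$ and $V={\rm AIV}(h_{\rm AMISE})$. Then $V=4\int s^2d\nu$ and $A=5V/4$. Let $E$ denote expectation under the probability measure $4s^2d\nu/V$, so that $Es=\sigma$. For $h=xh_{\rm AMISE}$, define

$$
\Phi(x)=\frac{{\rm AIV}(h)+{\rm ISB}(h)}V=\frac1x+\frac{x^4}4E\rho_1(x^2s)^2 .
$$

The function $\rho_1^2$ is convex, and $\rho_1(v)\ge e^{-v/2}$. Jensen's inequality therefore gives

$$
\frac{{\rm ISB}(h)}V\ge\frac{(1-e^{-\sigma x^2})^2}{4\sigma^2}\ge\frac{x^4e^{-\sigma x^2}}4 \tag{6.3}
$$

and

$$
x^2\Phi'(x)=x^5E\{e^{-x^2s}\rho_1(x^2s)\}-1\ge x^5e^{-3\sigma x^2/2}-1 .
$$

We consider three ranges of $x$, using $\sigma\le1/3$.

- For $x^2\le4/3$, (6.3) and the weighted arithmetic–geometric mean inequality give $\Phi\ge\frac54e^{-4\sigma/15}$. In this range $\Phi'>0$ whenever $x>e^{2\sigma/5}$.
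- For $4/3\le x^2\le5$, we have $\Phi'>0$. Indeed, $x^5e^{-x^2/2}$ is log-concave and exceeds 1 at both ends of the range.
- For $x^2\ge5$, (6.3) gives ${\rm ISB}(h)/V\ge\frac94(1-e^{-5/3})^2>\frac54$. Hence ${\rm MISE}(h)>A$.

Together these show that

$$
{\rm AIV}(h)+{\rm ISB}(h)\ge e^{-4\sigma/15}A\qquad\text{for all }h>0. \tag{6.4}
$$

The last term of (2.1), with its sign, increases in $h$ and is at least $-R_0/n$. The theorem now follows from Theorems 3.1 and 4.1. □

**PROOF OF THEOREM 4.4.** Let $d\nu=|\chi|^2dt/(2\pi)^d$, $s_H=t^{\sf T}Ht/2$ and $C=(4\pi)^{-d/2}$. Then

$$
{\rm MISE}(H)=\frac{C}{n(\det H)^{1/2}}+\int\{(1-e^{-s_H})^2-n^{-1}e^{-2s_H}\}\,d\nu,
$$

$$
{\rm AMISE}(H)=\frac{C}{n(\det H)^{1/2}}+\int s_H^2\,d\nu .
$$

After a linear change of variables, the stationary point is the identity matrix. Write $s=|t|^2/2$, $\theta=e^{-s}-e^{-2s}+n^{-1}e^{-2s}$ and $V=dC/(4n)$. Stationarity says that

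$$
\int\theta s_B\,d\nu=V\,{\rm tr}(B)/d\qquad\text{for every symmetric }B .
$$

In particular, $\int\theta s\,d\nu=V$.

Write $H_{\rm AMISE}=\lambda B$ with $\det B=1$. Optimality in $\lambda$ gives $\lambda^{2+d/2}\int s_B^2d\nu=V$. Since ${\rm tr}\,B\ge d$, the Cauchy–Schwarz inequality gives $V^2\le\int\theta^2d\nu\int s_B^2d\nu$. So $\lambda<1$ will follow from $\int\theta^2d\nu<V$.

Put $S=n^{-1/3}<0.315$ and $\varepsilon=S-S^2$. The function $(e^{-s}-e^{-2s})/s$ is convex and decreasing. It equals 1 at zero and is below $1/2$ at $s=1/2$. Hence

$$
\theta-(1-\varepsilon)s\le S^3+\varepsilon s-s^2=(S-s)(s+S^2)\qquad\text{for }s\le1/2 .
$$

For $s\ge1/2$ we have $\theta/s\le1/2+2/n<1-\varepsilon$.

Under $\nu$, the variable $s$ has density at most $dC(2s)^{d/2-1}/\Gamma(d/2+1)$. On $[0,1/2]$ this is at most $dC=4nV$. Using also $\theta\le s+S^3$, we obtain

$$
\int\theta^2d\nu-(1-\varepsilon)V\le4nV\int_0^S(s+S^3)(S-s)(s+S^2)\,ds
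=V\Big(\frac S3+\frac{2S^2}3+\frac{2S^3}3+2S^4\Big).
$$

For $S<0.315$ the right side is less than $\varepsilon V$. □

**PROOF OF THEOREM 5.1.** By decreasing $n'$ we may assume that $A_{2r}(n')=A_2(n)=A$. Retain $s$, $V$, $E$ and $\sigma$ from the proof of Theorem 4.3, all referring to $G_2$ and $n$. A tilde marks quantities referring to $G_{2r}$ and $n'$. Put

$$
\lambda=(\tilde h_{\rm AMISE}/h_{\rm AMISE})^2,\qquad\sigma_r=(Es^{2r-2})^{1/(2r-2)}\ge\sigma .
$$

*Step 1: $\lambda\ge1.12r$ and $\sigma_r\le1/3$.* At $\tilde h_{\rm AMISE}$, the variance and squared bias terms of the AMISE are $4rA/(4r+1)$ and $A/(4r+1)$. These two facts give

$$
\lambda=\Big(\frac{C_r}{C_1}\,\frac{4r+1}{5r}\,\frac n{n'}\Big)^2,\qquad\sigma_r^{2r-2}=\frac{5(r!)^2}{(4r+1)\lambda^{2r}} .
$$

Direct integration of $\psi^2$ shows that $C_r/C_1$ equals $27/16$, $2265/1024$ and $43435/16384$ for $r=2,3,4$. The first two values give $\lambda\ge1.12r$ for $r=2,3$.

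The sequence $C_r^2/r$ is nondecreasing. This follows from (2.4) and the conditional Jensen inequality, because $E(\Gamma_r/r\mid\Gamma_{r+1})=\Gamma_{r+1}/(r+1)$ when the variables are partial sums of one exponential sequence. So for $r\ge4$,

$$
\lambda\ge0.64\,(C_4/C_1)^2\,r/4>1.12r .
$$

Using $r!\le e\sqrt r\,(r/e)^r$, we now obtain

$$
(3\sigma_r)^{2r-2}\le\frac{5e^2}{36}\Big(\frac3{1.12e}\Big)^{2r}<1 .
$$

In particular, (6.3) and (6.4) apply.

*Step 2: a window width for $G_{2r}$.* Let $\tau$ be as in Lemma 6.3, and put

$$
D=(1+\tau\lambda\sigma_r)^{(2r-2)/(4r+1)},\qquad h_*=D\,\tilde h_{\rm AMISE}.
$$

The function $\{s/(1+\tau\lambda s)\}^{2r-2}$ is concave in $s^{2r-2}$. Since $D\ge1$, Lemma 6.3 and Jensen's inequality give

$$
\widetilde{\rm ISB}(h_*)\le D^{4r}\frac A{4r+1}(1+\tau\lambda\sigma_r)^{-(2r-2)}=\frac A{(4r+1)D}. \tag{6.5}
$$

Hence $\widetilde{\rm AIV}(h_*)+\widetilde{\rm ISB}(h_*)\le A/D$.

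By Step 1,

$$
\log D\ge\frac{2r-2}{4r+1}\log\Big(1+\frac{1.12r^2}{r^2-1}\,\sigma_r\Big).
$$

The right side is concave in $\sigma_r$ and vanishes at zero. At $\sigma_r=1/3$ it exceeds $0.0897$ when $r=2$ and $0.097$ when $r\ge3$. Both numbers are larger than $4/45$, so

$$
D>e^{4\sigma_r/15}\ge e^{4\sigma/15}. \tag{6.6}
$$

*Step 3: the last term of (2.1).* By Theorem 4.1, $M_2(n)$ is the infimum of the MISE over $h\ge h_{\rm AMISE}$. Fix such an $h$, and abbreviate $b=b(ht)$ and $\tilde b=\tilde b(h_*t)$. The ISB of $G_2$ increases in $h$, so (6.3) and (6.5) give

$$
\int\tilde b^2d\nu\le\frac{5V}{36}<\frac{Ve^{-1/3}}4\le\int b^2d\nu. \tag{6.7}
$$

Since $n'\le n$, (2.1) yields

$$
\widetilde{\rm MISE}(h_*)-{\rm MISE}(h)\le\widetilde{\rm AIV}(h_*)-{\rm AIV}(h)+\int(\tilde b^2-b^2)W\,d\nu,
$$

where

$$
W=1-\frac1n+\frac2{n(b+\tilde b)} .
$$

The weight $W$ is at least 1 and decreases in $|t|$.

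As a function of $v=h^2t^2/2$, the difference $\tilde b-b$ is $P(\Gamma_r\le cv)-P(\Gamma_1\le v)$ for some $c>0$. It vanishes at $0$ and at $\infty$, and its derivative has the sign of

$$
c^rv^{r-1}e^{(1-c)v}/(r-1)!-1 .
$$

The first term here is log-concave and vanishes at zero. So $\tilde b-b$ is negative near zero and changes sign at most once.

If it changes sign at $|t|=t_0$, then by (6.7),

$$
\int(\tilde b^2-b^2)W\,d\nu\le W(t_0)\int(\tilde b^2-b^2)\,d\nu\le\int(\tilde b^2-b^2)\,d\nu .
$$

If it does not change sign, the same final bound holds because $W\ge1$. Combining this with (6.4) and Step 2,

$$
\widetilde{\rm MISE}(h_*)-{\rm MISE}(h)\le A\,(D^{-1}-e^{-4\sigma/15}).
$$

By (6.6), the right side is a negative number that does not depend on $h$. Therefore $M_{2r}(n')<M_2(n)$. □
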